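\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\asto}{\overset{\text{a.s.}}{\longrightarrow}}
\newcommand{\ARP}{\widehat{\mathfrak{R}}_{n}}
\newcommand{\hP}{\widehat{\mathrm{P}}_n}
\newcommand{\hR}{\widehat{\mathrm{R}}_n}
\newcommand{\hD}{\widehat{\mathrm{D}}_n}
\newcommand{\hL}{\widehat{\mathrm{L}}_n}
\newcommand{\hb}{\widehat{\mathrm{b}}_n}
\newcommand{\heta}{\widehat{\eta}_n}
\newcommand{\mL}{\mathrm{L}}
\newcommand{\mb}{\mathrm{b}}
\newcommand{\Id}{\mathrm{I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
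\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Telescoping Abstract Reward Processes:\\
A Short Proof of Consistency for Off-Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A policy must often be evaluated from episodes that another policy produced.
Chaudhari, Deshpande, Castro da Silva, and Thomas do this by fitting an importance-weighted tabular model, an \emph{abstract reward process} (ARP), over a finite partition of the states.
Their main theorem says that the return of this model is strongly consistent, whatever the partition.
We give a self-contained proof that takes less than a page.
Once denominators are cleared, the estimate is read off from a linear system whose coefficients are sample means.
One telescoping sum shows that the limiting system is nonsingular, and another shows that it gives the true return.
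The proof needs no ground-truth ARP, no Markov property, no bound on the importance weights, and only first moments of the rewards.
\end{abstract}

\section{Introduction}

In \emph{reinforcement learning}, \emph{off-policy evaluation} (OPE) asks for the expected return of an evaluation policy $\pi_e$, given episodes collected by a behavior policy $\pi_b$.
One can reweight the observed rewards by \emph{importance sampling} (IS), or one can fit a model and report its return.
The \textsf{STAR} framework of Chaudhari et al.~\cite{star} uses both ideas.
It groups the states into finitely many abstract states, and fits a Markov chain with rewards to importance-weighted counts.
The sequence of abstract states is usually not Markov, so the model is usually wrong about the dynamics.
The main theorem of that work \cite[Theorem~4.1]{star} is that its return converges to the correct value anyway.

The original argument \cite[Appendices~B.1--B.4]{star}, the only one we know of, has three stages.
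It introduces a ground-truth ARP and argues that this has the right return.
It then shows that the fitted transitions, rewards, and initial distribution each converge to those of the ground-truth ARP.
Finally, it passes to the limit in the return.
The theorem, however, concerns a single number:
\emph{Can we find the limit of the estimate without analyzing the limit of the model?}

\paragraph{Idea Summary:}
The fitted transitions and rewards have the same denominators.
Cancelling them puts the estimate in the form $\heta^\top\hL^{-1}\hb$, familiar from least-squares temporal-difference learning (LSTD) \cite{bradtke,boyan}.
Here $\heta$, $\hL$, and $\hb$ are averages over episodes, so they converge to their means $\eta$, $\mL$, and $\mb$.
Now take a function $v$ of the abstract state, set to zero after termination.
Its successive drops along any episode add up to its initial value, which says that $\one^\top\mL=\eta^\top$.
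The same observation for $v^2$ shows that $\mL$ is invertible.
The limit is therefore $\eta^\top\mL^{-1}\mb=\one^\top\mb$, the expected total reward.

\paragraph{Contributions:}
The tools come from the classical analysis of temporal-difference learning and are credited in Section~\ref{sec:related}.
We use them to obtain:
\begin{enumerate}[itemsep=0pt,topsep=2pt,leftmargin=*,label=(\arabic*)]
\item a short proof of the consistency theorem, for the same estimator and every abstraction, under weaker hypotheses (Theorem~\ref{thm:main});
\item as by-products, the two results that prepare for it in \cite{star}, namely performance preservation and on-policy consistency, the second as an exact finite-sample identity (Corollary~\ref{cor:by}).
\end{enumerate}

\section{Background and Notation}

An episode of a Markov decision process (MDP) $M$ is a sequence $(S_0,A_0,R_0,S_1,\dots)$ of states, actions, and rewards, any of which may be continuous.
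As in \cite{star}, there is no discounting and the horizon is finite.
An episode starts in the state set $\mathcal S$ and takes its last action no later than a fixed time $T$.
After its last action we pad it with a terminal symbol $s_\infty\notin\mathcal S$, a dummy action, and zero rewards.
In particular, $S_{T+1}=s_\infty$.
The data are independent episodes $i=1,\dots,n$ generated by $\pi_b$, and the target is\footnote{Equation~(1) of \cite{star} starts this sum at $t=1$. The estimator and the proofs there start at $t=0$, as we do.}
\[
J(\pi_e;M):=\E\Big[\sum_{t=0}^T R_t;\pi_e\Big].
\]

\begin{assumption}\label{ass}
For every state $s$, the action distribution $\pi_e(s,\cdot)$ is absolutely continuous with respect to $\pi_b(s,\cdot)$.
Each $R_t$ is integrable under $\pi_e$.
\end{assumption}

The first condition is weaker than \cite[Assumption~2.1]{star}, which requires $\pi_b(s,a)\ge\varepsilon$ whenever $\pi_e(s,a)>0$.
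The second only asks that the expected rewards exist, whereas the proofs in \cite{star} use finite variances.

\paragraph{Background:}
We use two standard notions.
\begin{enumerate}[itemsep=0pt,topsep=2pt,leftmargin=*]
\item \textbf{Importance Sampling:}
Let $\rho_{0:t}:=\prod_{j=0}^t\pi_e(S_j,A_j)/\pi_b(S_j,A_j)$, where the ratios are Radon--Nikodym derivatives if actions are not discrete.
The laws of $(S_0,A_0,R_0,\dots,R_t,S_{t+1})$ under the two policies differ only in their action factors, so $\rho_{0:t}$ is their likelihood ratio.
Thus, for a function $f$ of this prefix,
\begin{equation}\label{eq:is}
\E[\rho_{0:t}f;\pi_b]=\E[f;\pi_e]
\end{equation}
whenever $f$ is nonnegative or integrable under $\pi_e$.
In the second case $\rho_{0:t}f$ is integrable under $\pi_b$, by \eqref{eq:is} for $|f|$.
\item \textbf{State Abstraction:}
An abstraction is any fixed measurable map $\phi$ from $\mathcal S$ to a finite set $\Z$.
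We put $Z_t:=\phi(S_t)$ before termination, and $Z_t:=z_\infty\notin\Z$ afterwards.
\end{enumerate}

\paragraph{Notation:}
Sums over $t$ run from $0$ to $T$, and sums over $i$ from $1$ to $n$.
A superscript $i$ marks the $i$th episode.
Vectors are columns indexed by $\Z$, and $\one$ is the all-ones vector.

\section{Abstract Reward Processes}

The ARP $\ARP=(\Z,\hP,\hR,\heta)$ fitted in \cite[Section~3.1]{star} has initial distribution $\heta(z):=\frac1n\sum_i\I{Z^i_0=z}$, and transitions and rewards
\begin{equation}\label{eq:arp}
\hP(z,z'):=\frac{\sum_{i,t}\rho^i_{0:t}\I{Z^i_t=z,\,Z^i_{t+1}=z'}}{\sum_{i,t}\rho^i_{0:t}\I{Z^i_t=z}},
\qquad
\hR(z):=\frac{\sum_{i,t}\rho^i_{0:t}\I{Z^i_t=z}R^i_t}{\sum_{i,t}\rho^i_{0:t}\I{Z^i_t=z}}.
\end{equation}
Each row of $\hP$ sums to at most one, and the missing mass is the probability of terminating.
As in \cite{star}, a state whose denominator is zero gets a self-loop and zero reward.
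The estimate is the expected return of this model,
\begin{equation}\label{eq:return}
J(\pi_e;\ARP):=\sum_{k\ge0}\heta^\top\hP^{\,k}\hR .
\end{equation}
For small $n$ the fitted chain may fail to terminate, and the series may diverge.
The estimate may then be given any value.

\medskip\noindent\textbf{Discarding Unvisited States:}
Suppose that $\pi_e$ visits $z$ with probability zero.
Under $\pi_b$, the nonnegative variables $\I{Z_0=z}$ and $\rho_{0:t}\I{Z_{t+1}=z}$ then have mean zero, the latter by \eqref{eq:is}.
So, almost surely, no model $\ARP$ starts in $z$ or enters it from another state, and deleting $z$ leaves \eqref{eq:return} unchanged.
\emph{From now on, $\Z$ contains only the abstract states that $\pi_e$ visits with positive probability.}

\subsection{Estimation from Off-Policy Data: Clearing the Denominators}

Let $x_t:=(\I{Z_t=z})_{z\in\Z}$ be the indicator vector of the current abstract state.
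It is zero after termination.
The estimate depends on the data through three sample means:
\begin{equation}\label{eq:means}
\hL:=\frac1n\sum_{i,t}\rho^i_{0:t}\,x^i_t(x^i_t-x^i_{t+1})^\top,
\qquad
\hb:=\frac1n\sum_{i,t}\rho^i_{0:t}\,x^i_tR^i_t,
\qquad
\heta=\frac1n\sum_i x^i_0 .
\end{equation}

\begin{lemma}\label{lem:clear}
If $\hL$ is invertible, then the series \eqref{eq:return} converges, and
\[
J(\pi_e;\ARP)=\heta^\top(\Id-\hP)^{-1}\hR=\heta^\top\hL^{-1}\hb .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:clear}.
\end{proof}

The middle expression is the closed form used in \cite{star}.
By \eqref{eq:is}, the averages in \eqref{eq:means} are integrable, with expectations
\begin{equation}\label{eq:limits}
\mL:=\E\Big[\sum_t x_t(x_t-x_{t+1})^\top;\pi_e\Big],
\qquad
\mb:=\E\Big[\sum_t x_tR_t;\pi_e\Big],
\qquad
\eta:=\E[x_0].
\end{equation}
The two facts we need about $\mL$ have a common source.

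\begin{tcolorbox}[colframe=black!50!white,colback=white,boxrule=0.5pt,left=3pt,right=3pt,top=2pt,bottom=2pt]
The successive drops of a sequence that ends at zero add up to its first term.
This is true episode by episode, so it does not matter whether the abstract states are Markov.
\end{tcolorbox}

\begin{lemma}\label{lem:tele}
The matrix $\mL$ is invertible, and $\one^\top\mL=\eta^\top$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tele}.
\end{proof}

\section{Off-Policy Evaluation with ARPs}

The two lemmas and the strong law of large numbers give \cite[Theorem~4.1]{star}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\phi$ be any abstraction.
Almost surely, the series \eqref{eq:return} converges for all sufficiently large $n$.
Moreover,
\[
J(\pi_e;\ARP)\asto J(\pi_e;M).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The dynamics enter the proof only through termination and \eqref{eq:is}.
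The theorem therefore also covers partially observable problems and history-dependent policies.

The \emph{ground-truth ARP} of a policy $\pi$ is obtained by replacing the weighted sample averages that define $\ARP$ with unweighted expectations under $\pi$.
Our proof does not use this object, but the same lemmas give its return.

\begin{corollary}\label{cor:by}
Let $\phi$ be any abstraction.
\begin{enumerate}[itemsep=0pt,topsep=2pt,label=\textup{(\alph*)}]
\item If the rewards are integrable under $\pi$, the ground-truth ARP of $\pi$ has expected return $J(\pi;M)$.
\item If $\pi_b=\pi_e$, then $J(\pi_e;\ARP)=\frac1n\sum_{i,t}R^i_t$ almost surely, for every $n$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:by}.
\end{proof}

Part~(a) is \cite[Theorem~3.1]{star}.
Part~(b) sharpens \cite[Lemma~3.2]{star}: with on-policy data, every abstraction returns exactly the Monte Carlo average.

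\subsection{Scope: Weight Clipping}

Theorem~\ref{thm:main}, like the original, uses the full weights $\rho_{0:t}$.
A separate statement \cite[Theorem~4.3]{star} concerns \emph{$c$-clipped} weights, which keep only the last $c$ ratios.
It asserts consistency when $\phi$ is \emph{$c$-th order Markov}, meaning that under both policies the law of $Z_{t+1}$ given $Z_0,\dots,Z_t$ depends only on the last $c$ of them.
Our proof does not extend to that statement, and its hypothesis is in fact too weak, because it places no condition on the rewards.

\begin{proposition}\label{prop:clip}
For every $c\ge1$ there are a finite MDP, policies satisfying \textup{\cite[Assumption~2.1]{star}}, and a $c$-th order Markov abstraction for which $J(\pi_e;M)=1$ and the $c$-clipped estimate converges almost surely to $1/2$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:clip}.
\end{proof}

\section{Related Work}\label{sec:related}

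The estimator and the consistency theorem are due to Chaudhari et al.~\cite{star}.
Besides shortening their argument, Lemma~\ref{lem:tele} supplies two steps that it leaves unproved.
First, their Appendix~B.1 identifies the probability that the ARP is in $z$ at time $t$ with the probability that $\phi(S_t)=z$.
These can differ: with one abstract state and episodes of exactly two steps, they are $1,\frac12,\frac14,\dots$ and $1,1,0,\dots$.
Only their sums over time agree, which is what the identity $\eta^\top\mL^{-1}=\one^\top$ expresses.
Second, their Appendix~A.1.2 infers invertibility from finiteness of the return, although a chain that never terminates can have a finite return.

Our ingredients are known from temporal-difference (TD) learning.
The pair $(\hL,\hb)$ is an importance-weighted LSTD system \cite{bradtke} with indicator features.
Lemma~\ref{lem:clear} is an instance of the equivalence between LSTD and fitted models \cite{boyan,parr}.
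Amortila et al.~\cite{amortila} use this equivalence for state abstractions, in a discounted analysis that assumes realizability and invertibility.
Precup et al.~\cite{precup} multiply ratios from the start of the episode to recover on-policy TD updates in expectation.
For absorbing Markov chains, both parts of Lemma~\ref{lem:tele} appear in Sutton's convergence proof for TD(0) \cite{sutton}, which uses diagonal dominance.
Our sum of squares is a pathwise, episodic version of the Dirichlet form in \cite{ollivier,liu}.

Two other results explain why a misspecified fit can have the right return.
The closest to our argument is due to van der Laan and Kallus \cite[Corollary~S2]{vdl}.
They show that, with discounting, the population fixed point of occupancy-weighted fitted $Q$-evaluation has the correct value when the function class has a free intercept.
Multiplying by $\one^\top$ is the same mechanism.
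Their fixed point comes from a contraction that requires a discount below one, and here the sum of squares takes its place.
Laroche et al.~\cite{laroche} show, in great generality, that a Markov policy can reproduce the occupancy measure of a non-Markov one.
Treating the next abstract state as an action, this gives another route to Corollary~\ref{cor:by}(a).
A proof of Theorem~\ref{thm:main} along that route would still have to show that the fitted model converges and that the return is continuous at its limit.

\section{Discussion and Conclusion}

The consistency of ARPs follows from one cancellation, two telescoping sums, and one application of the strong law.
There is no need to take limits of the individual ratios in \eqref{eq:arp}, or to compare the visits of a model with those of the environment.
The limit is correct because episodes end and the indicators of the abstract states sum to one.

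Since this holds for every abstraction, the theorem gives no guidance on choosing one.
That choice depends on finite-sample error and on the bias from clipping, and we have not bounded either.

\newpage
\appendix
\section{Proofs of Theoretical Results}

Appendices~\ref{app:clear}--\ref{app:main} prove the main theorem.
The only outside results they use are the strong law of large numbers for i.i.d.\ integrable variables, and the fact that the invertible matrices form an open set on which inversion is continuous.

\subsection{Clearing the Denominators}\label{app:clear}

\begin{proof}[Proof of Lemma~\ref{lem:clear}]
Let $\hD$ be the diagonal matrix with entries $\frac1n\sum_{i,t}\rho^i_{0:t}\I{Z^i_t=z}$.
Comparing \eqref{eq:arp} with \eqref{eq:means} gives
\[
\hL=\hD(\Id-\hP),\qquad \hb=\hD\hR ,
\]
where a row with zero denominator is zero on both sides.
If $\hL$ is invertible, so are both of its factors, and $\hL^{-1}\hb=(\Id-\hP)^{-1}\hR$.
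The entries of every power of $\hP$ lie in $[0,1]$, so the partial sums
$\sum_{k<m}\hP^{\,k}=(\Id-\hP)^{-1}(\Id-\hP^{\,m})$
are entrywise nondecreasing and bounded.
Hence they converge, $\hP^{\,m}\to0$, and their limit is $(\Id-\hP)^{-1}$.
\end{proof}

\subsection{Two Telescoping Sums}\label{app:tele}

\begin{proof}[Proof of Lemma~\ref{lem:tele}]
All expectations are under $\pi_e$.
Fix $v\in\mathbb R^{\Z}$ and put $v_t:=x_t^\top v$, so that $v_{T+1}=0$.
Before termination $\one^\top x_t=1$, and afterwards $v_t=v_{t+1}=0$.
Using $2p(p-q)=(p^2-q^2)+(p-q)^2$ in the second line, we get
\begin{align*}
\one^\top\mL v&=\E\Big[\sum_t(v_t-v_{t+1})\Big]=\E[v_0]=\eta^\top v,\\
2v^\top\mL v&=\E\Big[\sum_t2v_t(v_t-v_{t+1})\Big]=\E\Big[v_0^2+\sum_t(v_t-v_{t+1})^2\Big].
\end{align*}
The first line gives $\one^\top\mL=\eta^\top$.
If $\mL v=0$, the second forces $0=v_0=v_1=\dots=v_T$ almost surely.
Every $z\in\Z$ is visited with positive probability, so $v=0$.
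\end{proof}

\subsection{Off-Policy Evaluation with ARPs}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The triple $(\hL,\hb,\heta)$ is an average of $n$ i.i.d.\ integrable terms with mean \eqref{eq:limits}, so it converges almost surely to $(\mL,\mb,\eta)$.
On this event $\hL$ is invertible for all large $n$, because $\mL$ is.
Lemmas~\ref{lem:clear} and~\ref{lem:tele} then give
\[
J(\pi_e;\ARP)=\heta^\top\hL^{-1}\hb
\;\longrightarrow\;
\eta^\top\mL^{-1}\mb=\one^\top\mb=\E\Big[\sum_tR_t;\pi_e\Big]=J(\pi_e;M).\qedhere
\]
\end{proof}

\subsection{Performance Preservation and On-Policy Data}\label{app:by}

\begin{proof}[Proof of Corollary~\ref{cor:by}]
Let $Q$ be any distribution over episodes that end by time $T$ and have integrable rewards.
Restrict attention to the abstract states that $Q$ visits with positive probability.
Form an ARP, and a triple $(\mL,\mb,\eta)$, from unweighted expectations under $Q$.
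The proof of Lemma~\ref{lem:tele} applies to $Q$ unchanged, and so does the proof of Lemma~\ref{lem:clear}, with these expectations in place of weighted averages.
The return of the ARP is therefore $\eta^\top\mL^{-1}\mb=\one^\top\mb=\E_Q[\sum_tR_t]$.
For~(a), let $Q$ be the law of an episode under $\pi$.
For~(b), all weights equal one, and we let $Q$ be the empirical distribution of the $n$ episodes.
\end{proof}

\subsection{Weight Clipping}\label{app:clip}

\begin{proof}[Proof of Proposition~\ref{prop:clip}]
From a fixed initial state the agent chooses $a\in\{0,1\}$.
The policy $\pi_b$ chooses uniformly, and $\pi_e$ chooses $a=1$.
For $1\le t\le c$ the state is $(t,a)$, and both policies take the same fixed action.
The episode ends after the reward $R_c=a$, and all earlier rewards are zero, so $J(\pi_e;M)=1$.

Let $\phi$ record only the time.
Then $Z_t=t$ is deterministic for $t\le c$, and $\phi$ is Markov of every order.
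The clipped weight is $2a$ at times $t<c$.
At time $c$ it equals $1$, because the ratio from time $0$ has been dropped.
Once some episode has $a=1$, the fitted chain moves through $0,1,\dots,c$ and terminates.
Its return is then $\frac1n\sum_iA_0^i$, which converges almost surely to $1/2$.
\end{proof}

\end{document}
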